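# Task-Selection Information Bounds for Meta Learning: The Exact Price of Hiding the Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional mutual information (CMI) bounds for meta-learning describe the training data by two random selections from a meta-supersample. One picks $N$ tasks, and the other picks $M$ samples per task. Existing bounds either charge the meta-learner for both selections or disclose the sample selection to the observer. This paper asks whether the sample selection can be left out altogether. Let $J$ be the information that the meta-learner reveals about the task selection alone. For losses in $[0,1]$ and $M\ge3$, we prove that the average environment-level generalization gap is at most $\sqrt{2^MJ/N}$, and that the constant $2^M$ is optimal for every $N$. For large $M$, we determine the least value of $J$ compatible with given losses on observed and new tasks. The factor $2^M$ drops to an absolute constant for sufficiently noisy gradient descent in any dimension, whereas uniform stability does not prevent an exponential price. Finally, in a mean-estimation example, $J$ stays bounded as $N$ grows while the CMI terms that it replaces diverge.

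## I. Introduction

A meta-learner uses data from $N$ related tasks to choose the hyperparameter $U$ of a *base-learner*, which is then trained on $M$ samples from a new task. The meta-training loss can be misleading for two reasons. The base-learner may overfit its samples, which causes a *within-task* gap. The hyperparameter may also suit the observed data sets better than new ones, which causes an *environment-level* gap. This paper studies the second gap, whose average we denote by $\Delta^{\rm env}$.

Rezazadeh, Jose, Durisi and Simeone [1] analyze it through a *meta-supersample* $\tilde Z$ of $2N$ tasks with $2M$ samples each. A vector $R$ of $N$ bits selects the training tasks, and an array $S$ of $NM$ bits selects the training samples. Three information measures arise:
$$
J:=I(U;R\mid\tilde Z)\ \le\ I(U;R\mid\tilde Z,S)\ \le\ I(U;R,S\mid\tilde Z). \tag{1}
$$
We call $J$ the *task-selection information*. It measures how well the training tasks can be identified by an observer who holds all the data but does not know which samples were used. Does a small value of $J$ guarantee generalization to new tasks?

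*Related Work:* The mutual information bound of [3] was extended to meta-learning in [4]. Building on the CMI framework of [2], the authors of [1] bound $|\Delta^{\rm env}|$ by $\sqrt{2I/N}$, where $I$ is the largest term in (1). Hellström and Durisi [5, Cor. 1] obtain the same bound with the middle term, together with samplewise and loss-based refinements. The later bounds of [6] involve both kinds of selection bits. The CMI bounds of [7] for federated learning concern a model that is not adapted to new clients, so that the loss on a client is a plain sample average. Task-inference attacks with and without access to the training samples are compared in [8]. We know of no earlier bound on $\Delta^{\rm env}$ in terms of $J$.

*Contributions:* We answer the question in the affirmative and determine the price.

- We prove that $|\Delta^{\rm env}|\le\sqrt{2^MJ/N}$ for $M\ge3$, and give second-moment and high-probability bounds (Theorem 1). For $M\le2$ we obtain the constant $2^M+1$.
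- No constant below $2^M$ is possible. For large $M$, the whole tradeoff between information and losses is given by a binary $\chi^2$-divergence (Theorem 2).
- The price is bounded for losses of bounded interaction order. For noisy gradient descent, it changes from bounded to exponential when the noise level changes by a constant factor. It can be exponential for uniformly stable base-learners (Theorem 3).

When the price is bounded, our bound is never worse than [5, Cor. 1] by more than a constant factor, and it can be better by an unbounded factor. We do not claim that it dominates the samplewise or loss-based refinements.

We close this section with the origin of our tools. The usual symmetrization argument does not apply, since the training loss cannot be evaluated without $S$. Our main step is to construct an unbiased substitute for this loss that does not involve $S$. Its analysis uses Hoeffding's decomposition [9], and it is similar in spirit to the inversion of noise operators in population recovery [10]. We combine it with the exponential-inequality method of [11] and the method of mixtures [12]. One of our counterexamples uses a soft-covering computation, an idea that goes back to [13].

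## II. Problem Definition

We adopt the setting of [1]. All spaces are standard Borel, and logarithms are natural. The loss $\ell(w,z)$ takes values in $[0,1]$; other bounded ranges follow by rescaling.

*Base-learner:* A task $\tau$ has a data distribution $P_\tau$. Given a hyperparameter $u$ and a data set $z=(z^1,\dots,z^M)$, the base-learner outputs a possibly random model $W$. Its average training loss is
$$
F(u,z)=\mathbb E\Big[\frac1M\sum_{j=1}^M\ell(W,z^j)\ \Big|\ u,z\Big]\in[0,1].
$$
Since $W$ depends on all of $z$, the function $F$ is in general not a sum of per-sample terms.

*Meta-Learner:* A data set is generated by drawing a task $\tau$ from the task distribution and then $M$ independent samples from $P_\tau$. The meta-learner is a stochastic map from $N$ independent data sets $Z_{1:N}$ to $U$. Let $Z'$ be a further independent data set, and let $\bar F(u)=\mathbb E F(u,Z')$. The environment-level gap is
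$$
\Delta=\bar F(U)-\frac1N\sum_{i=1}^NF(U,Z_i).
$$
We write $q=\mathbb E\bar F(U)$ for the average training loss on a new task and $p=\frac1N\sum_i\mathbb EF(U,Z_i)$ for the average meta-training loss. Thus $\Delta^{\rm env}=\mathbb E\Delta=q-p$.

The average meta-generalization gap is the sum of $\Delta^{\rm env}$ and the within-task gap. The latter is bounded in [1] by terms of the form $\sqrt{2I_W/M}$, where $I_W$ is a CMI between $W$ and the sample selection. That bound can be added to each of our bounds on $\Delta^{\rm env}$. In all our counterexamples $\ell(w,z)$ does not depend on $z$, so $\Delta^{\rm env}$ is the entire meta-generalization gap.

## III. A CMI Framework with Hidden Sample Selection

### A. The Meta-Supersample

Draw independent tasks $T=(T_{i,r})$, for $1\le i\le N$ and $r\in\{0,1\}$. The supersample $\tilde Z_{i,r}$ consists of $M$ pairs of independent samples from task $T_{i,r}$, and $\tilde Z$ collects all $2N$ supersamples. The bits $R=(R_i)$ and $S=(S_i^j)$ are uniform and independent of each other and of $(T,\tilde Z)$.

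The $i$th training task is $T_i=T_{i,R_i}$. The bit $S_i^j$ selects one member of its $j$th pair. The selected samples form $Z_i$, and the remaining samples form $Y_i$. Applying the same bits to the unused task $T_i'=T_{i,1-R_i}$ gives $Z_i'$ and $Y_i'$.

The $2N$ triples $(T_i,Z_i,Y_i)$ and $(T'_i,Z'_i,Y'_i)$ are i.i.d., and $U$ is generated from $Z_{1:N}$ alone. Moreover, $(U,R)$ is conditionally independent of $T$ given $\tilde Z$.

### B. The Lifted Loss

For a supersample with pairs $(z^j,y^j)$, define the *lifted loss*
$$
g(u,\tau,z,y)=\int F(u,x)\prod_{j=1}^M\big(\delta_{z^j}+\delta_{y^j}-P_\tau\big)(dx^j), \tag{2}
$$
where $\delta$ denotes a point mass. For $M=1$, this is $F(u,z)+F(u,y)-\int F(u,\cdot)\,dP_\tau$.

Swapping the members of a pair leaves $g$ unchanged. Hence $g(U,T_{i,r},\tilde Z_{i,r})$ is well defined without knowledge of $S$. Nevertheless, $g$ is unbiased for the loss on the selected samples. For $A\subseteq[M]=\{1,\dots,M\}$, let $z_{A\leftarrow y}$ denote $z$ with the entries in $A$ replaced by those of $y$.

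**Proposition 1.** *Fix $u,\tau,z$ and $c\in\mathbb R$, and let $Y\sim P_\tau^M$. Then $\mathbb E g(u,\tau,z,Y)=F(u,z)$, and*
$$
\mathbb E\big(g(u,\tau,z,Y)-c\big)^2\le\sum_{A\subseteq[M]}\mathbb E\big(F(u,z_{A\leftarrow Y})-c\big)^2. \tag{3}
$$

*Proof:* See Appendix A. ∎

We define the *price* of the base-learner as
$$
\kappa=4\sup_{u,\tau,z}\mathbb E\big(g(u,\tau,z,Y)-\tfrac12\big)^2 .
$$
It does not depend on the meta-learner. Taking $c=1/2$ in (3) shows that $\kappa\le2^M$ always.

## IV. Task-Selection Information Bounds on $\Delta^{\rm env}$

### A. Main Results

**Theorem 1.** *For every task environment, base-learner and meta-learner,*
$$
|\Delta^{\rm env}|\le\sqrt{\frac{(\kappa+1)J}{N}},\qquad
\mathbb E\Delta^2\le\frac{(\kappa+1)(2J+\log2)}{N}. \tag{4}
$$
*If $M\ge3$, then also*
$$
|\Delta^{\rm env}|\le\sqrt{\frac{2^MJ}{N}}. \tag{5}
$$

The proof uses the inequalities of the next subsection and is completed in Appendix C.

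The next result shows that (5) is optimal. Let $J^*_{M,N}(p,q)$ be the infimum of $J$ over all environments, losses and learners with given values of $p$ and $q$.

**Theorem 2.** *For every $M$ and $N$, inequality (5) is false if $2^M$ is replaced by a smaller constant. Moreover, for $0\le p<q<1$, uniformly in $N$,*
$$
\lim_{M\to\infty}\frac{2^MJ^*_{M,N}(p,q)}{N}=\frac{(q-p)^2}{4q(1-q)}. \tag{6}
$$

The proof is in Appendix D. Its examples use a one-bit model, so $I_W\le\log2$. With $p=0$ and $q=1/2$, the gap equals $1/2$ while both $J/N$ and $I_W/M$ tend to zero. Hence one cannot simply delete $S$ from [1, Thm. 1] or [5, Cor. 1].

We next ask which base-learners avoid the exponential price. We say that $F$ has *order $k$* if it is a convex combination of $[0,1]$-valued functions, each depending on $u$ and on a fixed set of at most $k$ samples.

By *noisy gradient descent* we mean any finite number of steps
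$$
W_t=W_{t-1}-\frac1M\sum_{j=1}^M\nabla_t(u,W_{t-1},z^j)+\sigma_t\xi_t .
$$
Here $W_0\in\mathbb R^d$ is determined by $u$, the $\xi_t$ are independent standard Gaussian vectors, and the output is the last iterate. The maps $\nabla_t$ include the step sizes. They are arbitrary, except that changing the sample argument changes $\nabla_t$ by at most $c_t$ in Euclidean norm. The parameter
$$
\theta=\sum_t\frac{c_t^2}{M\sigma_t^2}
$$
compares the sampling fluctuations of the updates with the injected noise.

**Theorem 3.**

*(a) If $F$ has order $k$, then $\kappa\le2^k$.*

*(b) Noisy gradient descent with $\theta<1/12$ has $\kappa\le2.4/\sqrt{1-12\theta}$, for every loss, dimension and number of steps.*

*(c) For every $\theta>0$ and $M$, there is a one-step instance of noisy gradient descent with $N=1$ and*
$$
\frac{(\Delta^{\rm env})^2}{J}\ge\frac{\big(2e^{-\pi^2/\theta}\big)^M}{4\log 2}.
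$$
*This ratio is exponentially large in $M$ when $\theta\ge15$.*

*(d) For every $M$ and $N$, there is an instance in which replacing one training sample changes $\ell(W,z)$ by at most $1/M$, for all $u$ and $z$, and yet*
$$
J\le N(15/16)^M,\qquad\Delta^{\rm env}\ge\tfrac1{20}\big(1-2N\cdot0.98^M\big).
$$

The proof is in Appendix E. Part (b) requires neither convexity nor smoothness. Part (d) shows that uniform stability [14] at rate $1/M$ permits a constant gap at exponentially small information.

### B. Exponential Inequalities

Let $g_i=g(U,T_i,Z_i,Y_i)$, $g_i'=g(U,T'_i,Z'_i,Y'_i)$ and $G_i=g_i'-g_i$. By the symmetry of (2),
$$
G_i=(-1)^{R_i}\gamma_i,\qquad\gamma_i=g(U,T_{i,1},\tilde Z_{i,1})-g(U,T_{i,0},\tilde Z_{i,0}). \tag{7}
$$
Thus $\gamma_i$ is a function of $(U,T,\tilde Z)$ only. Define the conditional information density and its average over the unused randomness by
$$
\imath=\log\big(2^NP_{R|U\tilde Z}(R\mid U,\tilde Z)\big),\qquad\bar\imath=\mathbb E[\imath\mid U,Z_{1:N}].
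$$
Both have mean $J$.

**Proposition 2.** *For every $\lambda\in\mathbb R$,*
$$
\mathbb E\exp\Big(\lambda\sum_iG_i-\frac{\lambda^2}2\sum_iG_i^2-\imath\Big)\le1, \tag{8}
$$
$$
\mathbb E\exp\Big(\lambda\Delta-\frac{\lambda^2(\kappa+1)}{4N}-\bar\imath\Big)\le1. \tag{9}
$$

*Proof:* See Appendix B. ∎

As shown in Appendix C, (9) also gives a high-probability bound. With probability at least $1-\epsilon$ over $(U,Z_{1:N})$,
$$
\Delta^2\le\frac{2(\kappa+1)}{N}\Big(\bar\imath+\log\frac{\sqrt2}{\epsilon}\Big). \tag{10}
$$

## V. Example

We revisit the example of [1], [4]. Task $\tau$ produces Bernoulli samples with mean $\mu_\tau$, and $\ell(w,z)=(w-z)^2$. The base-learner returns $W=\alpha D+(1-\alpha)u$, where $D$ is the sample mean and $\alpha,u\in[0,1]$. The meta-learner returns the mean $U$ of all $NM$ training samples.

For a random task $\tau$, let $v_w=\mathbb E[\mu_\tau(1-\mu_\tau)]$ and $v_b=\operatorname{Var}\mu_\tau$ be the within-task and between-task variances. Assume $v_w>0$.

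We have
$$
F(u,z)=\frac1{M^2}\sum_{j,k}\Big[(1-\alpha)^2(u-z^j)(u-z^k)+\tfrac12(z^j-z^k)^2\Big],
$$
and each bracket lies in $[0,1]$. So $F$ has order two, and (4) holds with $\kappa+1\le5$. We claim that, for fixed $M$ and $N\to\infty$,
$$
\limsup J\le\frac12\log\Big(\frac32+\frac{Mv_b}{v_w}\Big),\qquad
I(U;R\mid\tilde Z,S)\ge\frac12\log N-O(1). \tag{11}
$$

Let $\Sigma=NMU$, so that $J=H(\Sigma\mid\tilde Z)-H(\Sigma\mid\tilde Z,R)$. Given $(\tilde Z,R)$, the variable $\Sigma$ is a shifted $\mathrm{Bin}(B,1/2)$, where $B$ counts the unequal pairs in the training tasks. The count $B$ is a sum of $N$ bounded i.i.d. terms, each with mean $2Mv_w$. The entropy of $\mathrm{Bin}(n,1/2)$ is $\frac12\log(\pi en/2)+o(1)$ [15]. Hoeffding's inequality for $B$ therefore gives
$$
H(\Sigma\mid\tilde Z,R)\ge\tfrac12\log(\pi eNMv_w)-o(1).
$$

Half the sum of one supersample has variance $M^2v_b+Mv_w/2$. By the law of total variance,
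$$
\mathbb E\operatorname{Var}(\Sigma\mid\tilde Z)=\tfrac12NMv_w+\tfrac12N\big(M^2v_b+\tfrac12Mv_w\big).
$$
An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$ [16]. With Jensen's inequality, this proves the first claim in (11).

Given $(\tilde Z,S)$, the variable $\Sigma$ is a shift of $\sum_iR_id_i$. The coefficients $d_i$ are i.i.d. and nonzero with positive probability. If $n\ge1$ of them are nonzero, no value of the sum has probability above $n^{-1/2}$ [17]. Since $I(U;R\mid\tilde Z,S)=H(\Sigma\mid\tilde Z,S)$, the second claim follows.

Thus the environment-level bounds of [1] and [5, Cor. 1] are of order at least $\sqrt{(\log N)/N}$, whereas (4) is of order $1/\sqrt N$. The hidden selection $S$ acts as noise on a deterministic meta-learner. Individual-task bounds can also avoid the logarithm for the average gap, but in general they do not control its second moment [18], as (4) does.

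## VI. Conclusion

The information revealed about the task selection alone controls the environment-level gap. For $M\ge3$, the worst-case price is exactly $2^M$, the number of possible sample selections in one task. It is an absolute constant for losses of bounded order and for sufficiently noisy gradient descent. Two constants remain undetermined. For $M\le2$, the optimal price lies between $2^M$ and $2^M+1$. For noisy gradient descent, the transition occurs for $\theta$ between $1/12$ and $15$.

## Appendix A: Proof of Proposition 1

The signed measure in (2) has total mass one, so $g-c$ is the lift of $F-c$. Write its $j$th factor as $\delta_{z^j}+(\delta_{Y^j}-P_\tau)$ and expand:
$$
g-c=\sum_{A\subseteq[M]}g_A,\qquad g_A=\prod_{j\in A}(\mathrm{Id}-\mathbb E_j)\big[F(u,z_{A\leftarrow Y})-c\big].
$$
Here $\mathbb E_j$ integrates out $Y^j$.

The term $g_A$ depends only on $(Y^j)_{j\in A}$ and has mean zero in each of these variables. Hence the terms are orthogonal, and $\mathbb Eg-c=g_\emptyset=F(u,z)-c$. The operator $\prod_{j\in A}(\mathrm{Id}-\mathbb E_j)$ is an orthogonal projection, so $\mathbb Eg_A^2\le\mathbb E(F(u,z_{A\leftarrow Y})-c)^2$. Summing over $A$ gives (3). ∎

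## Appendix B: Proof of Proposition 2

The law of $R$ given $(U,T,\tilde Z)$ is $P_{R|U\tilde Z}$. By (7),
$$
\mathbb E\big[e^{\lambda\sum_iG_i-\imath}\mid U,T,\tilde Z\big]\le2^{-N}\sum_{r\in\{0,1\}^N}e^{\lambda\sum_i(-1)^{r_i}\gamma_i}=\prod_i\cosh(\lambda\gamma_i).
$$
Since $\cosh x\le e^{x^2/2}$ and $\gamma_i^2=G_i^2$, this proves (8).

Let $\mathcal F_i$ be generated by $(U,Z_{1:N},T_i,T_i',Z_i')$. Given $\mathcal F_i$, the sets $Y_i$ and $Y_i'$ are independent, with laws $P_{T_i}^M$ and $P_{T_i'}^M$. Proposition 1 gives
$$
\mathbb E[G_i\mid\mathcal F_i]=F(U,Z_i')-F(U,Z_i). \tag{12}
$$
For every $c\in[0,1]$, we also have
$$
\mathbb E[G_i^2\mid\mathcal F_i]\le\mathbb E\big[(g_i-c)^2+(g_i'-c)^2\mid\mathcal F_i\big]+\tfrac12, \tag{13}
$$
because the cross term is $-2(F(U,Z_i)-c)(F(U,Z_i')-c)\le2c(1-c)\le1/2$.

Taking $c=1/2$ and averaging, we obtain
$$
\mathbb E\Big[\sum_iG_i\ \Big|\ U,Z_{1:N}\Big]=N\Delta,\qquad\mathbb E[G_i^2\mid U,Z_{1:N}]\le\frac{\kappa+1}2 .
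$$
Apply Jensen's inequality to (8) conditionally on $(U,Z_{1:N})$, and replace $\lambda$ by $\lambda/N$. This gives (9). ∎

## Appendix C: Proof of Theorem 1

*The bounds (4) and (10).* Applying Jensen's inequality to (8) and optimizing over $\lambda$ yields
$$
(\Delta^{\rm env})^2\le\frac{2VJ}{N},\qquad V=\frac1N\sum_i\mathbb EG_i^2\le\frac{\kappa+1}2. \tag{14}
$$
This is the first bound in (4). Next, integrate (9) over a centered Gaussian $\lambda$ of variance $2N/(\kappa+1)$:
$$
\mathbb E\exp\Big(\frac{N\Delta^2}{2(\kappa+1)}-\bar\imath\Big)\le\sqrt2 .
$$
Jensen's inequality gives the second bound in (4), and Markov's inequality gives (10).

*The bound (5).* Let $K=2^M\ge8$ and fix $i$. Put $X=\mathbb E[(-1)^{R_i}\mid U,T,\tilde Z]$. With $h$ the binary entropy function,
$$
I(U;R_i\mid\tilde Z)=\mathbb E\psi(X),\qquad\psi(x)=\log2-h\Big(\frac{1+x}2\Big)\ge\frac{x^2}2+\frac{x^4}{12}.
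$$
The inequality follows from the series $\psi(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))$.

Write $\mathbb E_u$ for expectation given $U=u$, and set
$$
a=\mathbb E_uG_i,\qquad b=\bar F(u)-\tfrac12,\qquad m=\tfrac12\mathbb E_uX^2\le\tfrac12 .
$$
Given $U=u$, the variables $g_i-\frac12$ and $g_i'-\frac12$ are independent, with means $b-a$ and $b$. By (3), the first has second moment at most $K/4$.

For the second, every hybrid $(Z_i')_{A\leftarrow Y_i'}$ has the law of $Z'$. So (3) with $c=\bar F(u)$ bounds its variance by $K\operatorname{Var}F(u,Z')\le K(\frac14-b^2)$. Therefore
$$
\mathbb E_uG_i^2\le\frac K2-(K+1)b^2+2ab\le\frac K2+\frac{a^2}{K+1}.
$$

By (7), $a=\mathbb E_u[X\gamma_i]$. The Cauchy–Schwarz inequality now gives $a^2\le Km+2ma^2/9$. Since $(1-2m/9)(1+m/3)\ge1$ for $0\le m\le1/2$,
$$
a^2\le K\Big(m+\frac{m^2}3\Big)\le K\,\mathbb E_u\psi(X),
$$
where the last step uses $\mathbb E_uX^4\ge4m^2$.

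Averaging over $u$ gives $(\mathbb EG_i)^2\le K\,I(U;R_i\mid\tilde Z)$. The $R_i$ are independent given $\tilde Z$, so $\sum_iI(U;R_i\mid\tilde Z)\le J$. Hence $(\Delta^{\rm env})^2\le\frac1N\sum_i(\mathbb EG_i)^2\le KJ/N$. ∎

## Appendix D: Proof of Theorem 2

Let $K=2^M$.

*Lower bound on $J^*$.* For $A\subseteq[M]$, define
$$
H_A(u,\tau,z)=\mathbb E_{Y\sim P_\tau^M}\big(F(u,z_{A\leftarrow Y})-q\big)^2\in[0,1].
$$
The derivation of (14) uses only (8), (12) and (13). These remain valid when the function being lifted also depends on the task, so (14) applies to $H_A$.

The function $H_A$ ignores the samples in $A$, and the corresponding factors of (2) integrate to one. Its price is thus at most $2^{M-|A|}$. On a new task, its mean is $\mathbb E(F(U,Z')-q)^2\le q(1-q)$. Hence
$$
\frac1N\sum_i\mathbb EH_A(U,T_i,Z_i)\le q(1-q)+\sqrt{2^{M-|A|+1}J/N}.
$$

By (3), $\mathbb E(g_i-q)^2\le\sum_A\mathbb EH_A(U,T_i,Z_i)$ and $\mathbb E(g_i'-q)^2\le Kq(1-q)$. So (13) with $c=q$ gives
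$$
V\le2Kq(1-q)+(1+\sqrt2)^M\sqrt{2J/N}+\tfrac12 .
$$
Put $x=KJ/N$ and $\rho=(1+\sqrt2)/2^{3/2}<1$. Then (14) becomes
$$
(q-p)^2\le4x\,q(1-q)+(2x)^{3/2}\rho^M+x2^{-M}.
$$
The right-hand side increases in $x$ and does not involve $N$. This proves the lower bound in (6), uniformly in $N$.

*Upper bound on $J^*$.* Take a single task, with samples uniform on $[n]$. The hyperparameter is a binary table indexed by $[n]^M$. Given the training data, its entries are independent. They are $\mathrm{Bern}(p)$ at $Z_1,\dots,Z_N$ and $\mathrm{Bern}(q_n)$ elsewhere. On a data set $z$, the base-learner returns $W=U(z)$, and the loss equals the output $w$.

The average meta-training loss is $p$. A new data set coincides with a training set with probability $\epsilon_n\le N/n$. For large $n$, the choice $q_n=(q-\epsilon_np)/(1-\epsilon_n)$ is admissible and makes the loss on a new task equal to $q$. Note that $q_n\to q$.

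Suppose that all samples in $\tilde Z$ are distinct. Each supersample then offers $K$ candidate data sets, and all $2NK$ candidates are distinct. Let $f$ be the likelihood ratio of $\mathrm{Bern}(p)$ to $\mathrm{Bern}(q_n)$. Let $B_{i,r}$ be the average of $f(U(z))$ over the candidates $z$ from $\tilde Z_{i,r}$.

Relative to a table of i.i.d. $\mathrm{Bern}(q_n)$ entries, the density of $U$ given $\tilde Z$ and $R=r$ is $\prod_iB_{i,r_i}$. The information given this value of $\tilde Z$ is therefore $N\,\mathbb E\phi(B,B')$, where
$$
\phi(s,t)=\frac s2\log\frac{2s}{s+t}+\frac t2\log\frac{2t}{s+t}
$$
and $B,B'$ are independent averages of $K$ i.i.d. copies of $f(\mathrm{Bern}(q_n))$.

The other values of $\tilde Z$ have vanishing probability as $n\to\infty$, and each contributes at most $N\log2$. By continuity, $J^*_{M,N}(p,q)\le N\,\mathbb E\phi(B,B')$, with $q_n$ now replaced by $q$.

On bounded subsets of $[0,\infty)^2$,
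$$
\phi(s,t)=\tfrac18(s-t)^2+O\big(|s-1|^3+|t-1|^3\big).
$$
The variable $B$ is bounded in terms of $q$ and has mean one. Its variance is $(q-p)^2/(Kq(1-q))$. By Hoeffding's inequality, $\mathbb E|B-1|^3=O((q-p)^3K^{-3/2})$, with a constant depending only on $q$. Thus
$$
\frac{KJ^*_{M,N}(p,q)}{N}\le\frac{(q-p)^2}{4q(1-q)}+C_q\frac{(q-p)^3}{\sqrt K}.
$$
Letting $M\to\infty$ completes the proof of (6). For fixed $M$, take $q=1/2$ and let $p\uparrow1/2$. The right-hand side is $(1+o(1))(q-p)^2$, so no constant below $K$ is possible in (5). ∎

## Appendix E: Proof of Theorem 3

*(a)* For a function of $k$ samples, the other $M-k$ factors in (2) integrate to one, and (3) bounds the price by $2^k$. The lift is linear in $F$, so $\kappa$ is convex in $F$. The bound therefore extends to convex combinations.

*(b)* Fix $u,\tau,z$, and let $(W_t)$ be the run on $z$, with noises $\xi_t$ and output $W$. Let $\xi_t'$ be further independent standard Gaussian vectors. For a sample $y$, put
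$$
v_{t,j}(y)=\frac{\nabla_t(u,W_{t-1},z^j)-\nabla_t(u,W_{t-1},y)}{M\sigma_t},\qquad
\zeta_j(y)=\sum_t\big(\langle v_{t,j}(y),\xi_t\rangle+\mathrm i\langle v_{t,j}(y),\xi_t'\rangle\big).
$$
Note that $\zeta_j(z^j)=0$.

For a data set $x$, let $v_t=\sum_jv_{t,j}(x^j)$. The density of the trajectory run on $x$, relative to the one run on $z$, is
$$
\prod_te^{\langle v_t,\xi_t\rangle-\|v_t\|^2/2}=\mathbb E_{\xi'}\prod_je^{\zeta_j(x^j)}.
$$
Hence $F(u,x)-\frac12$ is the average over $k\in[M]$ of $\mathbb E_{\xi,\xi'}\prod_jf_{k,j}(x^j)$, where
$$
f_{k,j}=e^{\zeta_j}\quad(j\ne k),\qquad f_{k,k}=\big(\ell(W,\cdot)-\tfrac12\big)e^{\zeta_k}.
$$

By convexity, it suffices to treat one value of $k$. The $v_{t,j}$ are bounded, so Fubini's theorem applies, and the lift of the $k$th term is
$$
\mathbb E_{\xi,\xi'}\prod_j\Big(f_{k,j}(z^j)+f_{k,j}(Y^j)-\int f_{k,j}\,dP_\tau\Big).
$$
By Jensen's inequality and the independence of the $Y^j$, its second moment is at most
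$$
\mathbb E_{\xi,\xi'}\prod_j\Big(|f_{k,j}(z^j)|^2+\operatorname{Var}_{Y^j}f_{k,j}(Y^j)\Big). \tag{15}
$$

For complex $\zeta$ with $s=|\zeta|$, we use
$$
1+|e^\zeta-1|^2\le1+s^2e^{2s}\le e^{3s^2},\qquad1+|e^\zeta|^2\le2.4\,e^{3s^2}.
$$
The first chain follows from $e^{3s^2}-1\ge3s^2e^{3s^2/2}$ and $2s-\frac32s^2\le\frac23<\log3$. The second follows from $2s\le\frac13+3s^2$ and $1+e^{1/3}<2.4$.

In (15), bound the variance by $\mathbb E_{Y^j}|f_{k,j}-1|^2$ for $j\ne k$, and by $\mathbb E_{Y^k}|f_{k,k}|^2$ for $j=k$. This gives
$$
\kappa\le2.4\,\sup\,\mathbb E\exp\Big(3\sum_j|\zeta_j(y^j)|^2\Big),
$$
where the supremum is over $u$ and the data sets $z,y$.

The vector $v_{t,j}$ is determined by the noises before step $t$ and has norm at most $c_t/(M\sigma_t)$. So each of the $2M$ real and imaginary parts $Q$ of the $\zeta_j(y^j)$ satisfies $\mathbb Ee^{\lambda Q}\le e^{\lambda^2\theta/(2M)}$ for all $\lambda$. Integrating over a centered Gaussian $\lambda$ of variance $12M$ gives $\mathbb Ee^{6MQ^2}\le(1-12\theta)^{-1/2}$. Finally, convexity gives $\exp(3\sum_QQ^2)\le\frac1{2M}\sum_Qe^{6MQ^2}$, which proves (b).

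*(c)* Let the samples be fair bits, and take
$$
W=u+\frac1M\sum_jz^j+\frac{\xi}{\sqrt{M\theta}},\qquad\ell(w,z)=\frac{1-\cos(\pi Mw)}2 .
$$
This is one step with $c_1=1$ and parameter $\theta$. The meta-learner chooses $U\in\{0,1/M\}$ so that $MU+\sum_jZ_1^j$ is even. For these two values of $u$,
$$
F(u,z)=\tfrac12-\tfrac12e^{-\pi^2M/(2\theta)}(-1)^{Mu+\sum_jz^j}.
$$
Hence $\Delta^{\rm env}=\frac12e^{-\pi^2M/(2\theta)}$.

Given $(R,\tilde Z)$, the variable $U$ is uniform unless each of the $M$ pairs of the training task has equal members. That event has probability $2^{-M}$. So $J\le I(U;R,\tilde Z)=2^{-M}\log2$, and (c) follows.

*(d)* Let the samples be fair bits, and let $n=\lceil1.6^M\rceil$. For each $i$, the meta-learner outputs a list of $n$ strings in $\{0,1\}^M$. One of them, at a uniformly random position, is $Z_i$, and the others are independent and uniform. The base-learner returns $1/M$ times the Hamming distance from its data set to the nearest of the $Nn$ listed strings. The loss equals this output. The stability requirement holds, and $p=0$.

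A new data set lies within distance $M/20$ of a listed string with probability at most
$$
Nn\,2^{-M}e^{Mh(1/20)}\le2N\cdot0.98^M,
$$
since $e^{h(1/20)}<1.22$. This proves the bound on $\Delta^{\rm env}$.

Given $(R,\tilde Z)$, the lists are independent. The string $Z_i$ is uniform on a subcube with $C_i$ fixed coordinates, where $C_i\sim\mathrm{Bin}(M,1/2)$ counts the equal pairs of the $i$th training task. Let $f$ be the density of this law relative to the uniform law. Then the $i$th list has density $\frac1n\sum_{l=1}^nf(x_l)$ relative to a uniform list, and its $\chi^2$-divergence from that list is $(2^{C_i}-1)/n$. Since the $\chi^2$-divergence dominates the relative entropy,
$$
J\le I(U;R,\tilde Z)\le\frac{N\,\mathbb E2^{C_1}}{n}=\frac{N(3/2)^M}{n}\le N(15/16)^M .
$$
∎
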